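# Entrywise Stable Eigenvalues of Recursively Built Matrix Polynomials, in Nearly Linear Time for Fixed Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf h(z)$ be a regular matrix polynomial built by sums and products, nested in any way, from $m$ terms $\mathbf c$ or $z\mathbf c$ with $\mathbf c\in\mathbb C^{r\times r}$. We give a randomized algorithm that, with high probability, finds to relative error $\varepsilon$ all finite eigenvalues of the same expression after a complex relative change of at most $\varepsilon$ in each entry of each term. Its bit cost is $2^{O(r)}m$ times a polynomial in $\log(m/\varepsilon)$ and the length of the floating-point exponents. The same guarantee holds, at nearly linear cost, for regular pencils given with a tree decomposition of bounded width, such as nonnormal pencils of fixed bandwidth. If the change in each term is measured in norm, the factor $2^{O(r)}$ can be replaced by a polynomial in $r$ and the nesting depth. One consequence is that all singular values of a bidiagonal matrix can be computed to high relative accuracy in nearly linear time.

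## 1. Introduction

The finite eigenvalues of an $r\times r$ matrix polynomial $\mathbf h(z)$ are the roots of $\det\mathbf h(z)$, and $\mathbf h$ is *regular* if this determinant is not identically zero. The usual way to compute them is to find a pencil $z\mathbf D-\mathbf A$ with the same eigenvalues and apply the QZ algorithm.

Often $\mathbf h$ is given by a recipe. By an *expression* we mean a formula made by sums and products from *leaves* $\mathbf c$ and $z\mathbf c$, where each $\mathbf c$ is a nonzero $r\times r$ matrix. Chan, Corless, Gonzalez-Vega, Sendra and Sendra [1] assembled linearizations of $\mathbf{ab}$, of $z\mathbf a\mathbf d_0\mathbf b+\mathbf c_0$, and of certain sums from linearizations of the parts. These *algebraic linearizations* avoid expanded coefficients, which may be exponentially large. Their paper ends with the question of numerical stability, and with the hope that small entries will bring well-conditioned eigenvalues.

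Two difficulties remain once the pencil is built. The cost of QZ is cubic in the dimension. Also, its backward error need not correspond to a small change in the recipe. Section 5 gives an algebraic linearization with entries $0,\pm1$ that is exponentially worse conditioned than its expression. We therefore aim at the following entrywise form of mixed forward-backward stability [2].

**Definition 1.** A list $(\tilde\lambda_i)$ *solves an eigenvalue problem entrywise to within* $\varepsilon$ if each scalar datum $c$ can be replaced by a complex number $c'$, with $|c'-c|\le\varepsilon|c|$, so that the new problem is regular and its finite eigenvalues $\lambda_i$, counted with multiplicity, match the list with $|\tilde\lambda_i-\lambda_i|\le\varepsilon|\lambda_i|$.

One perturbation must account for the whole spectrum, and zero entries must stay zero. For a pencil this implies normwise backward stability, because the errors in the $\lambda_i$ can be moved into the diagonal of a generalized Schur form.

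Throughout, $0<\varepsilon<1/2$. The nonzero data are complex floating-point numbers with moduli in $[2^{-E},2^E]$, where $E\ge2$. We count bit operations on a random access machine, and $\tilde O(n)$ means $n\log^{O(1)}(nE/\varepsilon)$. Each of the following algorithms succeeds with probability at least $1-\varepsilon$.

- A regular expression with $m$ leaves is solved entrywise at cost $2^{O(r)}\tilde O(m)$, whatever its depth (Theorem 5).
- A regular pencil with $n$ nonzero entries and a given tree decomposition of width $w$ is solved entrywise at cost $2^{O(w)}\tilde O(n)$ (Theorem 4).
- If each leaf may instead change by $\varepsilon$ times its own norm, an expression of depth $s$ is solved at cost $(rs)^{O(1)}\tilde O(m)$ (Theorem 6).

No assumption is made about conditioning, scaling or eigenvalue separation.

For matrix polynomials of degree $d$ in the monomial basis, a normwise stable method using $O(d^2r^3)$ operations is given in [3]. Coefficientwise backward errors are studied in [4, 5]. Fast divide and conquer is classical for symmetric tridiagonal matrices, with absolute error bounds [6]. The structured method of [7] for nonsymmetric ones costs $O(N^2)$ per sweep in dimension $N$. Perturbing at random and then solving accurately is the strategy of [8] for dense matrices. There the perturbation makes the eigenvectors well conditioned, which ours need not do.

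The closest result we know is that of Imbach and Moroz [9]. In nearly linear time they find the relatively well-conditioned roots of a scalar polynomial with floating-point monomial coefficients. Subdivision with root-powering for black-box polynomials is developed by Pan and coauthors [10, 11]. For Mandelbrot polynomials, nearly linear running times have been observed experimentally [12, 13]. We know of no earlier subquadratic bit bound for Definition 1, even for general tridiagonal matrices.

## 2. The Basic Idea

Consider the Mandelbrot recurrence $p_{k+1}=zp_k^2+c_k$, with $c_k=1$. The construction in [1] represents $p_k$ by a matrix and glues two copies together. We represent $p_k$ by its leading coefficient and its list of roots, each stored to a few digits. Forming $zp_k^2$ is then trivial, and all the work lies in the addition.

Three facts make the addition possible.

First, a list of roots can be organized so that the polynomial is evaluated in polylogarithmic time. The relative error is small except very near the roots.

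Second, after a tiny random change in $c_k$, the two summands cancel badly only on a set of very small area. The reason is that changing $c_k$ rescales one summand and moves the roots of neither.

Third, all $n$ roots of a polynomial can be recovered from about $n$ evaluations, even if the evaluations are worthless on a set of small area.

Each addition multiplies the error by a fixed factor. It is essential that the loss is a factor: if an error $\delta$ became $\sqrt\delta$, the required precision would double at every level and the speed would be lost.

The second fact holds far beyond this example. Cutting a tridiagonal pencil in the middle writes its determinant as $f_1f_2-\beta\gamma\,g_1g_2$, where $\beta,\gamma$ are the two entries that were cut. Again $\beta$ rescales one summand only. We shall arrange that every addition in a sparse determinant has this property.

## 3. The Main Theorems

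Let $M$ be a power of two that exceeds a suitable absolute constant. Put
$$q=10+\log_2M,\qquad \alpha=2-1/M,\qquad \mathcal A=\{2^{-4M}\le|z|\le2^{4M}\}.$$
Give $\mathcal A$ the measure $d\mu=dx\,dy/|z|^2$, whose total mass is $O(M)$. The accuracies $\delta$ and $\rho$ always lie in $[2^{-M},1/M]$, so that $\delta^\alpha\le2\delta^2$.

Random numbers have continuous distributions, but only the leading bits that are needed are generated. Any routine that overruns its stated cost is stopped and returns an arbitrary answer.

**Definition 2.** Write a nonzero polynomial as $p(z)=\kappa z^\nu\prod_i(z-y_i)$ with $y_i\ne0$. It is *$M$-bounded* if $\deg p\le M$ and all of $|\kappa|,|y_i|$ lie in $[2^{-M},2^M]$. A *$\delta$-factorization* of $p$ consists of $\nu$ and floating-point approximations $\tilde\kappa,\tilde y_i$ with relative errors at most $\delta$ and mantissas of $O(\log(1/\delta))$ bits.

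The sensitivity of $p(z)$ to these errors is measured by
$$W_p(z)=1+\sum_i\frac{|y_i|}{|z-y_i|}.$$
The $\alpha$th power of each summand has $\mu$-integral $O(M)$. Indeed, the disc $|z-y_i|\le|y_i|/2$ contributes $O(1/(2-\alpha))$, and the summand is at most $2$ elsewhere. Minkowski's inequality gives
$$\int_{\mathcal A}W_p^\alpha\,d\mu=O(M^3)\qquad\text{whenever }\deg p\le M.\tag{1}$$

Theorem 1 passes from roots to values. It is a floating-point version of the standard multipole tree code [14].

**Theorem 1.** *Suppose a $\delta$-factorization of an $M$-bounded polynomial $p$ of degree at most $n$ is given, with $n\ge1$. After $n\log^{O(1)}(1/\delta)$ bit operations of preparation, one can compute for any $z\in\mathcal A$, in $\log^{O(1)}(1/\delta)$ bit operations, an approximation to $p(z)$. Its relative error is at most $4\delta W_p(z)$ whenever $\delta W_p(z)\le1/4$.*

*Proof.* Let $\tilde p$ be the polynomial with the stored factors. If $\delta W_p(z)\le1/4$, then
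$$|\tilde p(z)/p(z)-1|\le e^{\delta W_p(z)}-1\le2\delta W_p(z),\qquad |z-\tilde y_i|\ge\delta|\tilde y_i|.$$
So it suffices to evaluate $\tilde p(z)$ with relative error $\delta$.

Put $b=\lceil10\log_2(1/\delta)\rceil$. Sort the stored roots into shells $2^j\le|\tilde y|<2^{j+1}$, and store running counts and running products over the nonempty shells. For each such shell, subdivide the square of side $2^{j+2}$ centred at $0$ dyadically, $b$ times. For each subsquare that contains roots of this shell, with centre $c$ and side $\ell$, store the sums $\sigma_k=\sum((\tilde y-c)/\ell)^k$ over those roots, for $0\le k\le b$. Each root occurs in $b+1$ squares.

Now let $z$ be given. A root more than $b$ shells below $z$ contributes a factor $z(1+O(2^{-b}))$. One more than $b$ shells above contributes $-\tilde y(1+O(2^{-b}))$. The running counts and products account for all these roots.

In each of the remaining $O(b)$ shells, descend through the squares, stopping as soon as $|z-c|\ge2\ell$. For such a square,
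$$\prod(z-\tilde y)=(z-c)^{\sigma_0}\exp\Big(-\sum_{k\ge1}\frac{\sigma_k}{k}\Big(\frac{\ell}{z-c}\Big)^k\Big),$$
and the terms with $k>b$ total at most $\sigma_02^{-b}$ in modulus. Only $O(1)$ squares of each size are opened. Every occupied square of the smallest size meets the stopping condition, because $|z-\tilde y|\ge\delta2^j$. Thus $O(b^2)$ squares are used. With $O(b)$-bit mantissas, truncation and rounding, including the rounding of $z$, give relative error at most $\delta$. ∎

The reverse passage needs a way to detect a root from a few values. The next lemma uses the doubling argument familiar from the log-log theorem for subharmonic functions [15].

**Lemma 1.** *Let $P$ have degree at most $M$ and a zero in $|u|\le1$. For every $v\ne0$, the set $\{|u|\le2:\ |P(u)-v|>|v|/2\}$ has area at least $\pi/(2q^2)$.*

*Proof.* The function $\phi=\max(0,\log_2(2|P-v|/|v|))$ is subharmonic, and in $|u|\le2$ it vanishes off the set in question. Let $\Phi(t)$ be its maximum on $|u|\le t$. The zero gives $\Phi(1)\ge1$.

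If the area were smaller than claimed, the mean value inequality on discs of radius $1/q$ would give $\Phi(t)\le\Phi(t+1/q)/2$ for $1\le t\le2-1/q$. Hence $\Phi(2)\ge2^q\Phi(1)$. But $\deg(P-v)\le M$ implies $\Phi(2)\le\Phi(1)+M$. Together these give $2^q-1\le M$, which is false. ∎

**Definition 3.** An evaluation routine for $p$ has *defect* $\theta$ if there is a measurable function $e:\mathcal A\to[0,\infty]$ with $\int\min(e,1)^2\,d\mu\le\theta^2$ such that, wherever $e(z)<1$, the routine returns $p(z)$ with relative error at most $e(z)$.

Theorem 2 passes from values to roots. Multiple and clustered roots are allowed.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $p$ be $M$-bounded, of degree at most $n$, where $1\le n\le M$. Given an evaluation routine of defect $\rho M^{-C}$, one can compute a $\rho$-factorization of $p$ with probability at least $1-1/M$, using $n\log^{O(1)}(1/\rho)$ calls and further bit operations.*

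*Proof.* The algorithm makes $M^{O(1)}$ calls, in batches at fresh random points. Given the earlier batches, each point has density at most $M^{O(1)}\rho^{-2}$ with respect to $\mu$. The last point has density $O(1)$. These constants do not depend on $C$.

Chebyshev's inequality gives $\mu\{e>x\}\le\rho^2M^{-2C}/x^2$ for $x<1$. So for large $C$, except with probability $M^{-2}$, every answer has relative error at most $M^{-10}$ and the last has relative error at most $\rho/2$.

*A test for discs.* Consider a disc $D(c,R)$ with $R\le|c|/8$, and put
$$P(u)=\prod_{v^q=u}p(c+Rv).$$
This is a polynomial whose roots are $((y-c)/R)^q$, where $y$ runs over all roots of $p$. Draw $u_0,\dots,u_{q^4}$ uniformly from $|u|\le2$ and evaluate $P$ there. Declare the disc *empty* if every computed value differs from the first by at most a quarter of the first's modulus. With the $q$th roots labelled at random, each call has $\mu$-density $O(q|c|^2/R^2)$.

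If $p$ has no root in $D(c,2R)$, all roots of $P$ have modulus at least $2^q=1024M$. Then $|P(u)/P(0)-1|<1/100$ on $|u|\le2$, and the disc is declared empty.

If $p$ has a root in the closed disc $D(c,R)$, apply Lemma 1 with $v=P(u_0)$. Each further sample falls in the set of that lemma with probability at least $1/(8q^2)$, and one such sample prevents the declaration. The test therefore errs with probability at most $e^{-q^2/8}\le M^{-10}$. We make at most $M^3$ tests, and assume from now on that none errs.

*Locating the moduli.* For an integer $x$, cover the annulus $2^{x-q}\le|z|\le2^{x+q}$ by $O(q)$ discs $D(c,|c|/8)$ centred in it. Call $x$ *clear* if all are declared empty. This happens whenever no $\log_2|y_i|$ is within $q+1$ of $x$.

Suppose $x$ is clear, and let $\nu(x)$ count the roots of modulus below $2^x$. On $2^{x-1}\le|z|\le2^{x+1}$, the polynomial $p$ is a constant times $z^{\nu(x)}$, up to relative error $1/100$. Hence $\nu(x)$ is the integer nearest to $\log_2|p(2z)/p(z)|$, for a random $z$ with $2^{x-1}\le|z|\le2^x$. In particular we obtain $\nu=\nu(-2M)$.

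Bisect $[-2M,2M]$ down to unit intervals. Discard an interval when its endpoints are clear and have equal counts. A surviving interval is within $q+1$ of some $\log_2|y_i|$, so $O(nq)$ survive at each level. The final survivors contain every $\log_2|y_i|$.

*Locating the roots.* Write $z=2^xe^{2\pi it}$ and use dyadic square cells on the cylinder of points $(x,t)$. A cell of side $\ell\le2^{-7}$ with centre $c$ lies in $D(c,4\ell|c|)$. Start with the cells of side $2^{-7}$ over the surviving intervals. Discard those whose discs are declared empty, and subdivide the rest. A survivor has a root in $D(c,8\ell|c|)$, so there are $O(n)$ of each size. Stop when $\rho M^{-2}/2<\ell\le\rho M^{-2}$.

Add all cells within $100$ rows and columns of a survivor. The resulting $O(n)$ closed cells contain all nonzero roots. Each connected component has diameter $O(\rho/M)$ in the coordinate $\log z$. It therefore suffices to count the roots in each component and to output that many copies of one of its points.

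*Counting.* Parametrize a boundary edge by $\log z=\zeta+\tau x$ for $-1\le x\le1$, where $\ell/3\le|\tau|\le\pi\ell$. Put $F(x)=p(e^{\zeta+\tau x})$. For complex $|x|\le10$, the point $\zeta+\tau x$ is at least $30\ell$ from every logarithm of a nonzero root. Hence
$$f=F'/F=\tau\sum_y\frac z{z-y}$$
is analytic and bounded by $M$ there.

At each $q$th root of unity $x$, approximate $f(x)$ by $M^5\operatorname{Log}(F(x+M^{-5})/F(x))$. Before each call, displace the argument of $F$ uniformly in a disc of radius $M^{-12}$, to obtain the required density bound. The error in $f(x)$ is $O(M^{-4})$.

Integrate the interpolating polynomial over $[-1,1]$. The $k$th Taylor coefficient of $f$ is at most $M10^{-k}$, so this gives $\int_{-1}^1f$ with error $O(M10^{-q}+qM^{-4})=O(M^{-2})$. There are $O(M)$ edges. The argument principle and rounding now give every count exactly.

*The leading coefficient.* We now know $\deg p$. Draw $z$ with $2^{3M}\le|z|\le2^{3M+1}$. Then $p(z)/z^{\deg p}=\kappa(1+O(M2^{-2M}))$, so the last call gives $\kappa$ with relative error at most $\rho$. ∎

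We next combine the two directions. A *circuit* is a straight-line program with one output and no unused steps. Its inputs are $z$, the constants $\pm1$, and nonzero data. Each step adds or multiplies two earlier values. The *formal degree* is $1$ for $z$ and $0$ for the other inputs. It is the maximum of the two formal degrees at a sum, and their total at a product.

**Definition 4.** A circuit is *separated* if for every sum $a+b$ there is a set $S$ of data such that $a$ and $b$, regarded as polynomials in the data, are homogeneous in $S$ with degrees differing by one.

By induction, no value of a separated circuit is zero as a polynomial in $z$ and the data. The following lemma keeps the extreme coefficients from being too small.

**Lemma 2.** *Let $F$ be a nonzero integer polynomial of total degree at most $k$ in independent complex random variables. Suppose each variable lies in any given disc of radius $\lambda\le1$ with probability at most $\beta$. Then $|F|\ge\lambda^k$ except with probability at most $k\beta$.*

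*Proof.* Let $j$ be the degree of $F$ in its last variable. Its leading coefficient has total degree at most $k-j$, and we apply induction to it. Given the other variables, the last one is within $\lambda$ of one of the $j$ roots with probability at most $j\beta$. ∎

**Theorem 3.** *Consider a separated circuit of depth $s$. Let $T$ be the sum, over all its values, of one plus the formal degree. With probability at least $1-\varepsilon$, the roots of its output can be found entrywise to within $\varepsilon$ in $T\,(s+\log(E/\varepsilon))^{O(1)}$ bit operations.*

*Proof.* Take $M$ to be about a large constant times $(2^sE/\varepsilon)^4$. Replace each datum $c_j$ by $c_je^{\xi_j/M}$, where the $\xi_j$ are independent and uniform on the square $[0,1]+i[0,1]$. This is a relative change of at most $\varepsilon$. All polynomials below belong to the perturbed circuit, which has fewer than $2^{s+1}$ values.

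Their coefficients are at most $2^{(E+2)2^s}$ in modulus. Each coefficient is an integer polynomial of degree at most $2^s$ in the perturbed data. Apply Lemma 2, with $\lambda=2^{-E}M^{-3}$ and $\beta=\pi M^{-4}$, to the highest and lowest coefficients that are not identically zero. By Cauchy's root bound, each value is $M$-bounded except with probability $1/M$.

We compute factorizations in order of depth. At a product we merge the two lists, which turns accuracy $\delta$ into at most $4\delta$.

At a sum, suppose we have $\delta$-factorizations of $a$ and $b$. Evaluate both by Theorem 1 and add. In Definition 3 we may take
$$e=8\delta\,W_{ab}\,\chi,\qquad \chi=\frac{|a|+|b|}{|a+b|}.$$
This function depends only on $\xi$, and not on the errors committed earlier.

Let $S$ be as in Definition 4, and let $\mathbf 1_S$ be its indicator vector. Along a complex line $\xi=\xi^0+t\mathbf 1_S$, the polynomials $a$ and $b$ are only multiplied by constants. So $W_{ab}$ is fixed, while $v=a(z)/b(z)$ has the form $v_0e^{\pm t/M}$.

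Let $t$ range over the unit square. If $\chi\ge x\ge6$, then $|1+v|\le3/x$, and at such points $|dv/dt|\ge1/(2M)$. The map $t\mapsto v$ is injective, so these $t$ fill an area $O(M^2/x^2)$. It follows that the integral of $\chi^\alpha$ over $t$ is $O(M^3)$, for almost every $z$. By (1) and $\min(e,1)^2\le e^\alpha$,
$$\int_t\int_{\mathcal A}\min(e,1)^2\,d\mu=O(M^6\delta^2).\tag{2}$$

Every point of a real unit cube can be written as $y+t\mathbf 1_S$, with $t\in[0,1]$ and $y$ on one of the $|S|$ faces $y_j=0$, $j\in S$. The Jacobian is one. Apply this to the real and imaginary parts of $\xi$. Since $|S|\le M$, (2) yields
$$\mathbb E\int_{\mathcal A}\min(e,1)^2\,d\mu=O(M^8\delta^2).$$
So the routine has defect $M^5\delta$, except with probability $O(M^{-2})$. Theorem 2, run with fresh random numbers, gives an $M^{C+5}\delta$-factorization of $a+b$.

Use accuracy $\delta_j=M^{-1-(C+5)(s-j)}$ at depth $j$. Our choice of $M$ ensures that $\delta_0\ge2^{-M}$ and $\delta_s\le\varepsilon$. The total failure probability is $O(2^s/M)\le\varepsilon$. Each step costs one plus its formal degree, times $\log^{O(1)}(1/\delta_0)$. ∎

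Theorem 4 applies this to determinants. We regard a pencil as a sum of *terms*, each placing $c$ or $zc$ in one position $(i,j)$, and each having its own datum $c$. A *tree decomposition of width $w$* is a tree whose vertices carry sets of at most $w+1$ indices, called bags. The two indices of every term must lie in a common bag, and the bags containing any one index must form a subtree.

**Theorem 4.** *Let $\mathbf L(z)$ be a regular pencil with $n$ terms, given with a tree decomposition of width $w\ge1$ that has $O(n)$ bags. With probability at least $1-\varepsilon$, its eigenvalue problem can be solved entrywise to within $\varepsilon$ in $2^{O(w)}\tilde O(n)$ bit operations.*

*Proof.* We build a separated circuit for $\det\mathbf L$. After duplicating bags, the tree has degree at most three, and each term is assigned to a vertex of its own whose bag contains its indices.

We first balance the tree, in the manner of [16]. Split it recursively by removing edges. If a piece meets at most three removed edges, choose a cut that leaves at most three quarters of its vertices on each side. If it meets four, choose a cut that leaves two of those edges on each side. Both cuts exist in a tree of degree at most three. The recursion has depth $O(\log n)$, and no piece meets more than four removed edges.

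Call rows and columns *lines*. For a piece $F$, let $\mathbf L_F$ be the sum of its terms. A line met by a term of $F$ is a *boundary* line if it is also met by a term outside $F$, and is *interior* otherwise. The index of a boundary line lies in a bag at one of the removed edges, so there are at most $8(w+1)$ boundary lines.

A set $U$ of lines is *admissible* for $F$ if it consists of all the interior lines and some boundary lines. We compute the $2^{O(w)}$ minors $\det\mathbf L_F[U]$ for admissible $U$. An empty minor is $1$ and a nonsquare one is $0$. For a single vertex each minor is $0$, $1$ or a term. For the whole tree the only minor is $\det\mathbf L$.

If $F$ splits into $F_1$ and $F_2$, the Laplace expansion for a sum of matrices gives
$$\det\mathbf L_F[U]=\sum_{U=U_1\sqcup U_2}\pm\det\mathbf L_{F_1}[U_1]\,\det\mathbf L_{F_2}[U_2].\tag{3}$$
In a nonzero summand, a line of $U$ not met by $F_2$ must lie in $U_1$, and likewise with the roles exchanged. Hence $U_1$ and $U_2$ are admissible. The only choices concern the $O(w)$ lines met by both halves.

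Add the summands along a binary tree that decides these lines one at a time. At an addition that decides a line $x$, let $S$ be the data of $F_1$ lying in $x$. The branch with $x\in U_1$ is homogeneous of degree one in $S$. The other branch does not involve $S$. So, after zero values have been deleted, the circuit is separated. Regularity ensures that the output is not deleted.

The depth is $O(w\log n)$. A piece contributes $2^{O(w)}$ values, each of formal degree at most its number of terms. Thus $T=2^{O(w)}n\log n$. The signs in (3) are found by sorting, within the stated cost. Theorem 3 finishes the proof. ∎

We can now treat arbitrary expressions. Their data are the nonzero entries of the leaves, with each leaf perturbed separately.

**Theorem 5.** *Let $\mathbf h(z)$ be a regular $r\times r$ expression with $m$ leaves. With probability at least $1-\varepsilon$, its eigenvalue problem can be solved entrywise to within $\varepsilon$ in $2^{O(r)}\tilde O(m)$ bit operations.*

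*Proof.* We use the usual passage from formulas to determinants [17]. Represent a leaf by a labelled edge from a source to a sink. Join graphs in series for a product and in parallel for a sum. Then $\mathbf h$ is the sum, over all paths from source to sink, of the ordered products of the labels.

Collect the labels into block matrices. Let $\mathbf Z$ hold those from source to sink, $\mathbf X$ those from the source to inner vertices, $\mathbf U$ those between inner vertices, and $\mathbf Y$ those from inner vertices to the sink. The matrix $\mathbf U$ is nilpotent, so
$$\det\begin{bmatrix}\mathbf Z&\mathbf X\\-\mathbf Y&\mathbf I-\mathbf U\end{bmatrix}=\det\big(\mathbf Z+\mathbf X(\mathbf I-\mathbf U)^{-1}\mathbf Y\big)=\det\mathbf h.$$
This pencil has $O(mr^2)$ terms. Give each subexpression the bag consisting of the blocks of its two terminals and, for a product, of its junction. The source and sink both correspond to the first block. This is a tree decomposition of width less than $3r$.

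Apply Theorem 4 with $\varepsilon/4$. It also perturbs the ones in $\mathbf I$. Divide each of those rows by its perturbed one, which leaves the eigenvalues unchanged. The result is the pencil of the same expression, with each leaf entry changed by relative error at most $\varepsilon$. ∎

The factor $2^{O(r)}$ comes from storing all minors. If each leaf may change in norm, then $O(r^2)$ minors suffice, at a price in the depth. We encode a matrix by its triangular factors, as in the theory of accurate rank-revealing decompositions [18].

Let $\boldsymbol\Xi$ denote an $r\times r$ matrix with independent entries uniform on the unit square. Call $\mathbf I+\boldsymbol\Xi/M$ a *frame*.

**Lemma 3.** *Let $F$ be a polynomial in $n$ independent frame entries, affine in each, whose largest coefficient has modulus $\sigma>0$. Then $\mathbb E|F|^{-\alpha}\le M^{4n}\sigma^{-\alpha}$.*

*Proof.* A frame entry $x$ satisfies $|x|\le2$ and $\mathbb E|x-y|^{-\alpha}=O(M^3)$ for every $y$. Treating $|v|\ge4|u|$ and $|v|<4|u|$ separately gives
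$$\mathbb E|ux+v|^{-\alpha}\le M^4\max(|u|,|v|)^{-\alpha}.$$
Once the last variable $x$ is fixed, some coefficient of $F$ has the form $ux+v$ with $\max(|u|,|v|)=\sigma$. Induction completes the proof. ∎

**Theorem 6.** *Let $\mathbf h(z)$ be an $r\times r$ expression with $m$ leaves and depth $s\ge1$. With probability at least $1-\varepsilon$, one can compute in $(rs)^{O(1)}\tilde O(m)$ bit operations all finite eigenvalues, to relative error $\varepsilon$, of a regular expression obtained by replacing each leaf coefficient $\mathbf c$ by some $\mathbf c'$ with $\|\mathbf c'-\mathbf c\|_2\le\varepsilon\|\mathbf c\|_2$.*

*Proof.* Take $M$ to be about a large constant times $(r2^sE/\varepsilon)^4$. Add $\gamma\boldsymbol\Xi/M$ to each coefficient, where $\gamma$ is the largest modulus of its entries. Replace each product $\mathbf{ab}$ by $\mathbf a\boldsymbol\Omega\mathbf b$ and each sum $\mathbf a+\mathbf b$ by $\boldsymbol\Omega\mathbf a\boldsymbol\Omega'+\mathbf b$, using fresh frames. When the frames are distributed down to the leaves, each leaf receives at most $s$ on either side. So the new expression is of the required kind.

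*What is stored.* For each subexpression $\mathbf g$, draw five independent pairs of frames $(\mathbf U,\mathbf V)$. For each pair put $\mathbf B=\mathbf{UgV}$, and let $\Delta_k$ be its leading principal minors. We store factorizations of the $\Delta_k$, and of the minors obtained from $\Delta_k$ by replacing its last row, or its last column, by a later one. This makes $r^2$ polynomials per pair. One of them, $\Delta_r$, is a constant multiple of $\det\mathbf g$.

Regard the perturbed leaf entries and the frame entries as indeterminates. Then $\det\mathbf g\ne0$ by induction, as one sees for a sum by setting $\boldsymbol\Omega=0$. So the stored minors are nonzero integer polynomials, of degree at most $r3^{s+1}$ in these indeterminates. As in Theorem 3, Lemma 2 makes each one $M$-bounded except with probability $1/M$. At a leaf they are monomials in $z$. With the same probability, a minor of order $k$ there has coefficient at least $\gamma^kM^{-9r}$ in modulus, and we compute it directly.

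Suppose we have $\delta$-factorizations for the two parts $\mathbf a,\mathbf b$ of $\mathbf g$. We construct an evaluation routine for a required minor $f$ of $\mathbf{UgV}$, of order $k$. Until the last step, expectations are conditional on $\mathbf a$ and $\mathbf b$, and $z$ is fixed, with $\det\mathbf a(z)\det\mathbf b(z)\ne0$.

*Cancellation.* Write $|\mathbf a|_i$ for the largest modulus of an $i\times i$ minor of $\mathbf a(z)$, with $|\mathbf a|_0=1$. Put
$$\sigma=|\mathbf a|_k|\mathbf b|_k\ \text{ for a product},\qquad \sigma=\max_i|\mathbf a|_i|\mathbf b|_{k-i}\ \text{ for a sum}.$$
The minor $f$ is affine in each entry of $\mathbf U,\mathbf V,\boldsymbol\Omega,\boldsymbol\Omega'$. By the Cauchy–Binet and Laplace formulas, its coefficients are, up to sign, exactly the products of minors that occur in the definition of $\sigma$. Each monomial determines the index sets, so no coefficients combine. Lemma 3 gives
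$$\mathbb E\chi^\alpha\le M^{O(r^2)},\qquad\text{where }\chi=\max(1,\sigma/|f|).\tag{4}$$

*Recovering the parts.* Use the $j$th stored pair for each of $\mathbf a$ and $\mathbf b$. In either case write $\mathbf B(z)=\mathbf{PDQ}$, with $\mathbf P$ unit lower triangular, $\mathbf D$ diagonal and $\mathbf Q$ unit upper triangular. The entries of these factors are ratios of stored minors.

Let $\tau_j$ be the largest value of $|\mathbf B|_i/|\Delta_i|$, over all $i$ and both parts. By Cramer's rule it bounds the entries of $\mathbf P^{\pm1}$ and $\mathbf Q^{\pm1}$. For the part $\mathbf a$, the largest coefficient of $\Delta_i$ in the frame entries is $|\mathbf a|_i$, and $|\mathbf B|_i\le2^{O(r)}|\mathbf a|_i$. The same holds for $\mathbf b$. Hence Lemma 3 gives $\mathbb E\tau_j^\alpha\le M^{O(r^2)}$.

Let $W_j$ be the function $W$ for the product of the $2r^2$ minors in use. Put $e_j=2^{C'r}\delta W_j\tau_j^2$, with $C'$ a large constant, and suppose $e_j<1$. Theorem 1 gives the three factors with entrywise relative errors $O(\delta W_j)$. Absorb the errors in $\mathbf D$ into $\mathbf P$. The computed factors then represent
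$$(\mathbf I+\mathbf F)\,\mathbf a(z)\,(\mathbf I+\mathbf F'),\qquad \|\mathbf F\|_2,\|\mathbf F'\|_2=O(r^2\delta W_j\tau_j^2),$$
and likewise for $\mathbf b$. Each minor of order $i$ changes by at most $2^{O(r)}\delta W_j\tau_j^2|\mathbf a|_i$. Substituting these matrices in $f$ therefore gives a number $f_j$ with $|f_j-f|\le e_j\sigma/2$.

*Computing $f_j$.* The entries of $\mathbf D$ may differ enormously in size, so this needs care. For a sum, $f_j=\det(\mathbf{XDY})$, where now $\mathbf D=\mathbf D_a\oplus\mathbf D_b$. For a product, $f_j=\det(\mathbf X\mathbf D_a\mathbf Z\mathbf D_b\mathbf Y)$. In both cases $\mathbf X,\mathbf Y,\mathbf Z$ have norm $O(1/\delta)$.

Let $d$ be the $k$th largest modulus of an entry of $\mathbf D$. Write $\mathbf D=d\,\mathbf G\mathbf S^{-1}$, where $\mathbf S$ is diagonal with entries $\min(1,d/|D_{ii}|)$. Then $\mathbf G$ and $\mathbf S$ have norm at most one, and $d^k/\det\mathbf S=|\mathbf D|_k$. For a product, treat $\mathbf D_a$ and $\mathbf D_b$ separately in this way. Taking Schur complements shows that $\pm f_j$ equals
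$$|\mathbf D|_k\det\begin{bmatrix}\mathbf S&\mathbf Y\\\mathbf{XG}&0\end{bmatrix}\qquad\text{or}\qquad|\mathbf D_a|_k|\mathbf D_b|_k\det\begin{bmatrix}\mathbf S_a&\mathbf{ZG}_b&0\\0&\mathbf S_b&\mathbf Y\\\mathbf{XG}_a&0&0\end{bmatrix}.$$
The prefactor is at most $\delta^{-O(r)}\sigma$, by the bounds on $\mathbf P^{-1}$ and $\mathbf Q^{-1}$. Round the entries to $O(r\log(1/\delta))$ binary places and take the determinant exactly. This gives $f$ to within $e_j\sigma$, at a cost polynomial in $r\log(1/\delta)$.

*Combining the five estimates.* Return the median of their real parts plus $i$ times the median of their imaginary parts. If $e_*$ is the median of $e_1,\dots,e_5$, then Definition 3 holds with $e=2e_*\chi$. The median is at most the geometric mean of the three largest $e_j$. The $e_j$ are independent and identically distributed, so Hölder's inequality gives
$$\mathbb Ee_*^\alpha\le10\big(\mathbb Ee_1^{\alpha/3}\big)^3\le2^{O(r)}\delta^\alpha\,\mathbb EW_1^\alpha\,\big(\mathbb E\tau_1^\alpha\big)^2.$$
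Also $\chi$ is independent of the $e_j$. Using (4) and integrating with (1), we get
$$\mathbb E\int_{\mathcal A}\min(e,1)^2\,d\mu\le M^{O(r^2)}\delta^2.$$

By Markov's inequality and Theorem 2, we obtain an $M^{O(r^2)}\delta$-factorization of $f$, except with probability $2/M$. Start at the leaves with accuracy $M^{-O(r^2s)}\ge2^{-M}$. The total failure probability is $O(r^22^s/M)\le\varepsilon$. The degrees of all stored minors sum to $O(r^3ms)$, which gives the stated cost. ∎

## 4. Implications

Theorem 4 covers every regular $N\times N$ pencil of bandwidth $w$, at cost $2^{O(w)}\tilde O(N)$. Here the bags are runs of $w+1$ consecutive indices. In each of the following corollaries the success probability is again at least $1-\varepsilon$.

Theorem 5 perturbs different copies of a repeated subexpression differently. For the Mandelbrot-like recurrences tested in [1], the repetition can be preserved.

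**Corollary 1.** *Let $\mathbf h_1=z\mathbf d_0+\mathbf c_0$ and $\mathbf h_{j+1}=z\mathbf h_j\mathbf d_j\mathbf h_j+\mathbf c_j$, with $r\times r$ coefficients, and suppose $\mathbf h_k$ is regular. Its eigenvalue problem can be solved entrywise to within $\varepsilon$, with each $\mathbf c_j$ and $\mathbf d_j$ perturbed just once, in $2^{O(r)}\tilde O(2^k)$ bit operations.*

*Proof.* Compute all minors of $\mathbf c_j$ and $z\mathbf d_j$ by row expansion. These additions are separated, with $S$ a single entry. Compute all minors of $\mathbf h_j(z\mathbf d_j)\mathbf h_j$ by two uses of Cauchy–Binet, and add $\mathbf c_j$ by (3). Decide one index at a time, as in Theorem 4. The set $S$ is then a row or column of $\mathbf d_j$ or $\mathbf c_j$, and $\mathbf h_j$ involves neither matrix. The first level uses (3) alone. Theorem 3 applies with $s=O(r^2+rk)$ and $T=2^{O(r)}2^k$. ∎

**Corollary 2.** *Let $\mathbf h(z)=\sum_{k=0}^dz^k\mathbf c_k$ be regular. Its eigenvalue problem can be solved entrywise to within $\varepsilon$ in $2^{O(r)}\tilde O(d)$ bit operations. If changes $\|\mathbf c_k'-\mathbf c_k\|_2\le\varepsilon\|\mathbf c_k\|_2$ are allowed instead, the cost is $r^{O(1)}\tilde O(d)$.*

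*Proof.* Split $\mathbf h$ recursively into halves $\mathbf a+z^j\mathbf b$, omitting zero parts. Write $z^j$ as a balanced product of leaves $z\mathbf I$. This expression has $\tilde O(d)$ leaves and logarithmic depth. After perturbation, the coefficient of $z^k$ is the perturbed $\mathbf c_k$ multiplied by $k$ perturbed identity matrices, which are diagonal in the entrywise case. Apply Theorem 5 or 6 with tolerance $\varepsilon/(4d+4)$. ∎

When the entries determine the eigenvalues accurately, Definition 1 gives accurate eigenvalues of the original problem. The classical case is the singular values of bidiagonal and acyclic matrices [19, 20]. The standard methods that attain high relative accuracy take quadratic time [19, 21].

**Corollary 3.** *Let $\mathbf B$ have at most $N$ rows and columns, and suppose the bipartite graph of its nonzero entries is a forest. Then all singular values of $\mathbf B$ itself can be computed to relative error $\varepsilon$ in $\tilde O(N)$ bit operations.*

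*Proof.* Let $\mathbf T=\begin{bmatrix}0&\mathbf B\\\mathbf B^*&0\end{bmatrix}$. Apply Theorem 4 to $z\mathbf I-\mathbf T$, with $w=1$ and tolerance $\varepsilon'$, and rescale the rows to restore $\mathbf I$. On a forest with zero diagonal, the characteristic polynomial depends only on the products $T_{ij}T_{ji}$. These have been multiplied by numbers $g_{ij}=1+O(\varepsilon')$.

Working outward from a vertex of each tree, choose a diagonal $\mathbf G$ with $G_{ii}G_{jj}=g_{ij}$ on every edge and $\|\mathbf G-\mathbf I\|_2=O(N\varepsilon')$. The perturbed eigenvalues are those of $\mathbf{TG}$.

We finish with the standard argument for multiplicative perturbations. If $\mathbf{TG}x=\lambda x$ and $y=\mathbf Gx$, then $(\mathbf T-\lambda\mathbf I)y=\lambda(\mathbf G^{-1}-\mathbf I)y$. Since $\mathbf T$ is Hermitian, $\lambda$ lies in a disc of radius $O(N\varepsilon')|\lambda_i|$ about an eigenvalue $\lambda_i$ of $\mathbf T$. The same holds along the segment from $\mathbf I$ to $\mathbf G$. So each component of the union of these discs keeps its number of eigenvalues, and the spectra match to relative error $O(N^2\varepsilon')$. Take $\varepsilon'$ to be a small multiple of $\varepsilon/N^2$. ∎

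## 5. Two Examples

The first example shows what a normwise guarantee for an algebraic linearization can miss. For $k\ge2$, take
$$h(z)=z\cdot z^{k-1}\cdot(z+1)^k-1.$$
Up to a diagonal similarity with entries $\pm1$, the constructions of [1] give the following $2k\times2k$ matrix $\mathbf H$. Its diagonal consists of $k$ zeros followed by $k$ entries $-1$. It has ones on the subdiagonal and in the top right corner, and zeros elsewhere.

Every eigenvalue satisfies $|z(z+1)|=1$. So $|z|$ and $|z+1|$ lie between $1/\varphi$ and $\varphi=(1+\sqrt5)/2$, and $|h'(z)|=k|2z+1|\ge k\sqrt3$. An entrywise change of size $\varepsilon$ in $z\mathbf I-\mathbf H$ changes the determinant there by $O(k\varepsilon)$, to first order. All the entrywise condition numbers are therefore bounded independently of $k$.

Now put $\eta$ in position $(1,k)$ of $\mathbf H$. The characteristic polynomial becomes $(z^k-\eta)(z+1)^k-1$. At the eigenvalue $\lambda=1/\varphi$,
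$$\frac{d\lambda}{d\eta}=\frac{\varphi^k}{k\sqrt5},$$
which exceeds $10^{18}$ for $k=100$. Thus $\mathbf H$ has height one and an exponentially ill-conditioned simple eigenvalue. Theorem 4, applied with $w=2$, never makes this perturbation.

The second example shows that the forward error in Definition 1 cannot be dropped. Let $\mathbf C$ be the cyclic shift of order $N\ge5$. Every entrywise perturbation of $z\mathbf I-\mathbf C$ has a determinant of the form $uz^N-v$. Two of its eigenvalues have ratio $e^{2\pi i/N}\notin\mathbb Q(i)$. So no list of floating-point numbers is its exact spectrum.

## 6. Concluding Remarks

For fixed block size, the eigenvalues of a recursively built matrix polynomial can be computed as accurately as small entrywise changes to the recipe permit, in time nearly proportional to its number of leaves. The height of the data enters the cost only through the number of bits in the exponents. The method keeps the principle of [1], that the whole should be assembled from its parts, but passes roots from one level to the next in place of matrices.

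These are complexity results. The constants are large, and the algorithms have not been implemented. They use randomness, they make complex perturbations even for real data, and they do not return eigenvectors.

It remains open whether the entrywise guarantee can be had at nearly linear cost with polynomial dependence on $r$, and whether the dependence on depth can be removed from Theorem 6.
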